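\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\def\bA{\mathbf A}\def\bC{\mathbf C}\def\bD{\mathbf D}\def\bF{\mathbf F}
\def\bG{\mathbf G}\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bK{\mathbf K}
\def\bM{\mathbf M}\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bR{\mathbf R}
\def\bS{\mathbf S}\def\bT{\mathbf T}\def\bU{\mathbf U}\def\bV{\mathbf V}
\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\bDel{\mathbf\Delta}\def\bLam{\mathbf\Lambda}
\def\vf{\mathbf f}\def\vp{\mathbf p}\def\vs{\mathbf s}\def\vu{\mathbf u}
\def\vv{\mathbf v}\def\vy{\mathbf y}\def\vh{\mathbf h}
\def\E{\mathbb E}\def\He{\mathrm H}\def\Fro{\mathrm F}\def\op{\mathrm{op}}
\def\rc{\mathrm{rc}}\def\td{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{How Many Antennas Must Fail Before\\ $\ell^4$-Norm Learning Beats the DFT?}
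\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beamspace processing sparsifies millimeter-wave (mmWave) channel vectors with a discrete Fourier transform (DFT). For an intact uniform linear array, no unitary transform achieves a larger expected $\ell^4$-norm objective. On a measured array with broken antennas, however, Taner and Studer found that a learned transform does much better. We ask how many antennas must fail before learning helps. For a large array with independent failures and directions on the DFT grid, the answer is exactly one ninth. We determine the limiting gain of the best unitary transform at every failure rate, and we attain it by discarding random DFT beams and orthonormalizing the others. The DFT stays a local maximum up to a failure rate of one third, so it is a spurious local maximum between the two thresholds. For continuously distributed directions, the same formula gives the gain to within $3.1\%$, and the threshold lies between $1/25$ and $1/9$. The converse rests on a new spectral law for randomly subsampled DFT matrices that holds simultaneously for all sparse matrices, including those chosen after the sampling pattern is known.
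\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{t} mmWave frequencies, a channel vector is a sum of a few complex sinusoids. A spatial DFT concentrates such a vector on a few beams, which low-complexity basestation algorithms exploit. Taner and Studer \cite{TS26} measure this concentration by the expected fourth power of the $\ell^4$-norm, and they search the unitary group for transforms that improve on the DFT.

Their findings depend on the hardware. For an ideal array, the DFT is a fixed point of their learning algorithms. For a measured array in which eight of $64$ antennas were broken and replaced by zeros, learning gave a large improvement. No theory connects these two observations. In particular, it is not known whether every positive fraction of broken antennas makes learning worthwhile, how much can be gained, or what the best transform looks like.

\subsection{Contributions}

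We let each of $B$ antennas fail independently with probability $\eta$ and allow the transform to depend on the failure pattern. We call the ratio between the optimal objective and that of the DFT the \emph{learning gain}. As $B\to\infty$, we prove the following.
\begin{itemize}
\item For directions on the DFT grid, the learning gain converges to an explicit function $\Gamma(\eta)$, which equals one if and only if $\eta\le1/9$ (Theorem~\ref{thm:grid}).
\item One singular value decomposition (SVD) of a randomly pruned DFT matrix attains this gain, and hence solves the nonconvex learning problem asymptotically (Algorithm~\ref{alg:pp}).
\item For the continuous model of \cite{TS26}, the gain is asymptotically between $\Gamma(\eta)$ and $1.031\,\Gamma(\eta)$, and it tends to one if $\eta\le1/25$ (Theorem~\ref{thm:cont}). We do not determine the exact threshold in this model.
\item On the grid, the DFT is a local maximum if $\eta<1/3$ and is not one if $\eta>1/3$ (Theorem~\ref{thm:local}).
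\item Linear spectral statistics of a sparse matrix, compressed by a random Fourier projection, concentrate uniformly over all such matrices (Theorem~\ref{thm:unif}).
\end{itemize}

\subsection{Relevant Prior Art}

The $\ell^4$-norm formulation and the matching, stretching, and projection (MSP) algorithm are due to Zhai \emph{et al.} \cite{Zhai}, and were brought to beamspace processing in \cite{TS21,TS26}. Global optimality of the DFT for an intact array was left open in \cite{TS26}. It follows from the later work of Xiong \emph{et al.} \cite[Thm.~1]{Xiong} on ranging sidelobes, which maximizes the same functional. Li and Yuan \cite{LiYuan} give a proof by a diagonal majorant and treat unequal weights on the basis vectors. Neither paper allows missing samples, that is, failed antennas. Our Lemma~\ref{lem:row} is an asymptotic variant of the majorant in \cite{LiYuan} and shares its device of mixing two ways to complete a square.

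When \emph{independent} random sets of rows and columns are kept from a DFT matrix, the limiting spectrum is known \cite{TCSV,Farrell}; see \cite{AF,Kunisky} for extensions. The log-determinant expression in Appendix~\ref{app:mean} is of the kind found in \cite{TCSV}. These results suffice to analyze our algorithm. They cannot show that it is optimal, because a learned transform depends on the failure pattern. For Haar unitaries, uniform statements follow from concentration and a net argument \cite[Lem.~2.10]{JK}. That route is closed here, since a failure pattern has only $B$ bits while there are already $B!$ permutation matrices. We instead combine an interpolation argument in the style of Pisier \cite{Pisier,IVV} with Maurey's sampling method, as used for Fourier matrices in \cite{RV}, in an induction on the length of a matrix product.

\subsection{Notation}

Matrices and vectors are set in bold, with indices in $\{0,\dots,B-1\}$. The DFT matrix $\bF$ has entries $B^{-1/2}e^{-j2\pi ia/B}$ and columns $\vf_a$. We write $\bZ$ for the cyclic shift and $\bLam=\mathrm{diag}(e^{j2\pi i/B})$. The entrywise $\ell^4$, Frobenius, operator, and nuclear norms are $\|\cdot\|_4$, $\|\cdot\|_\Fro$, $\|\cdot\|_\op$, and $\|\cdot\|_*$. The largest absolute row or column sum is $\|\cdot\|_\rc$; this norm is submultiplicative and dominates $\|\cdot\|_\op$. The map $\psi$ applies $x\mapsto|x|^2x$ to every entry. Since the rows and columns of a contraction have length at most one,
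\begin{equation}\label{eq:psi}
\|\bX\|_\op\le1\quad\Longrightarrow\quad\|\psi(\bX)\|_\rc\le1 .
\end{equation}
All limits are taken as $B\to\infty$ with $\eta$ fixed, and ``with high probability'' means with probability tending to one.

\subsection{Paper Outline}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:spec} bounds the objective by a spectral quantity, and Section~\ref{sec:learn} constructs a matching transform. Section~\ref{sec:opt} states the thresholds, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{System Model}\label{sec:model}

\subsection{Channel Model with Failed Antennas}

Fix a failure rate $\eta\in(0,1)$ and put $\rho=1-\eta$. Let $s_0,\dots,s_{B-1}$ be independent Bernoulli variables of mean $\rho$, where $s_a=1$ means that antenna $a$ works, and let $\bS=\mathrm{diag}(\vs)$. As in the experiment of \cite{TS26}, failed antennas are replaced by zeros. A single-path channel vector is then
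\[
\vy=\bS\,\vp(\Omega),\qquad \vp(\omega)=[1,e^{j\omega},\dots,e^{j(B-1)\omega}]^{\mathrm T}.
\]
In the \emph{grid model}, $\Omega$ is uniform on the $B$ points $2\pi k/B$, so the DFT is perfectly sparsifying when all antennas work. In the \emph{continuous model}, which is the one analyzed in \cite{TS26}, $\Omega$ is uniform on $(0,2\pi)$. The objective and the learning gain are
\[
\hat g(\bA)=\E_\Omega\big[\|\bA\vy\|_4^4\big],\qquad
\gamma_B=\frac{\max_{\bA\in U(B;\mathbb C)}\hat g(\bA)}{\hat g(\bF)} .
\]
Both depend on $\vs$. We set $\gamma_B=1$ if all antennas fail.

\begin{rem}
Our results on the learning gain also hold for $\vy=\bS\sum_{\ell=1}^Lc_\ell\vp(\Omega_\ell)$ with independent $\Omega_\ell$, fixed $L$, and fixed nonzero gains. Each entry of $\bA\bS\vp(\Omega)$ has second moment at most one and modulus at most $\sqrt B$. Expanding the fourth power therefore gives the multipath objective $\sum_\ell|c_\ell|^4\hat g(\bA)+O(B^{3/2})$ uniformly in $\bA$, while $\hat g(\bF)$ has order $B^2$.
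\end{rem}

\subsection{Beamspace Representation}

In beamspace, the failures act as the circulant projection $\bP=\bF\bS\bF^\He$. Define
\[
J(\bM)=B^{-1}\E_\Omega\big[\|\bM\bF\vp(\Omega)\|_4^4\big],\qquad J^\star=\max_{\bU\in U(B;\mathbb C)}J(\bU\bP).
\]
Then $\hat g(\bA)=BJ(\bA\bF^\He\bP)$ and $\gamma_B=J^\star/J(\bP)$. The functional $J$ is a sum of one convex quartic function over the rows of its argument. Let $\kappa_B$ be the largest value of this function on unit vectors, and let $q_0=\lim J(\bI)/B$.

In the grid model, $q_0=\kappa_B=1$. In the continuous model, $J(\bI)=(2B^2+1)/(3B)$, so $q_0=2/3$. There, $B\kappa_B$ is the largest mean square of a nonnegative trigonometric polynomial of mean one and degree less than $B$. It is known \cite{GRR,GM} that
\begin{equation}\label{eq:grr}
\kappa_B\to0.68698\ldots
\end{equation}
We use \eqref{eq:grr} only for the constant $1.031$. Lemma~\ref{lem:row} gives the constant $7/6+o(1)$ without it.

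Our answer is expressed through the functions
\begin{equation}\label{eq:Gamma}
x(\beta)=\frac4\pi\int_0^{\pi/2}\sqrt{\frac{(\rho-\beta\cos^2\theta)_+}{1-\beta\cos^2\theta}}\,\sin^2\theta\td\theta,
\qquad
\Gamma(\eta)=\max_{\rho\le\beta\le1}\frac{\beta\,x(\beta)^4}{\rho^4}.
\end{equation}
Here $\beta$ will be the fraction of beams that we keep, and $x(\beta)$ their mean amplitude. Since $x(1)=\rho$, we have $\Gamma\ge1$.

\section{A Spectral Bound on the $\ell^4$-Norm}\label{sec:spec}

\subsection{Linearizing the Objective}

The next lemma replaces the optimization over the unitary group by a nuclear norm. The matrix $\bH$ in it is a multiple of the gradient of $J$, and the cubic stretching makes it nearly sparse.

\begin{lem}[Linearization]\label{lem:lin}
In both models, $J(\bP)/B\to\rho^4q_0$ in probability and $\mathrm{Var}(J^\star)\le4B$. For every failure pattern, there is a matrix $\bH$ with $\|\bH\|_\op\le1$ and $\|\bH\|_\rc=O(\log B)$ such that $\bG=\bH^\He\bH$ satisfies
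\begin{equation}\label{eq:lin}
J^\star\le\tr\sqrt{\bP\bG\bP},\qquad \tr\bG^{2/3}\le\kappa_B^{1/3}J^\star,
\end{equation}
and, for every $B\times B$ matrix $\bX$,
\begin{equation}\label{eq:holder}
|\tr(\bH^\He\bX)|\le(J^\star)^{3/4}J(\bX)^{1/4}.
\end{equation}
\end{lem}

Appendix~\ref{app:lin} contains the proof.

\subsection{A Uniform Spectral Law}

The main difficulty is that $\bG$ depends on $\vs$ in an unknown way. The following theorem shows that this dependence cannot be exploited.

\begin{theorem}[Uniform Spectral Law]\label{thm:unif}
Fix $K>0$ and a continuous function $\phi:[0,1]\to\mathbb R$. Let $\mathcal G_B$ be the set of positive semidefinite $B\times B$ matrices with $\|\bG\|_\op\le1$ and $\|\bG\|_\rc\le K\log^2B$. Then
\[
\E\sup_{\bG\in\mathcal G_B}\frac1B\big|\tr\phi(\bP\bG\bP)-\E\tr\phi(\bP\bG\bP)\big|\to0 .
\]
\end{theorem}

We prove Theorem~\ref{thm:unif} in Appendix~\ref{app:unif}. For deterministic $\bG$, put $\mathcal N(\bG)=\E\tr\sqrt{\bP\bG\bP}$. Evaluating this function at the random matrix of Lemma~\ref{lem:lin}, we obtain
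\begin{equation}\label{eq:reduce}
J^\star\le\mathcal N(\bH^\He\bH)+\varepsilon_BB,\qquad \varepsilon_B\ge0,\quad\E\varepsilon_B\to0 .
\end{equation}
It remains to bound $\mathcal N$, and this is where the number $1/9$ appears.

\begin{lem}[Mean Nuclear Norm]\label{lem:mean}
For every $B$ and every positive semidefinite $\bG$,
\[
\mathcal N(\bG)\le\rho\,\big(B\,\Gamma(\eta)\big)^{1/4}\big(\tr\bG^{2/3}\big)^{3/4}.
\]
Moreover, $\Gamma(\eta)=1$ if and only if $\eta\le1/9$, and $(8/(3\pi))^4\le\rho\,\Gamma(\eta)\le1$.
\end{lem}

The proof is in Appendix~\ref{app:mean}.

\section{Learning a Sparsifying Transform}\label{sec:learn}

\subsection{Prune and Project}

The zero-padded DFT places $B$ beams in a space of dimension about $\rho B$, which reduces the amplitude of each to about $\rho$. Since the objective is quartic, it can pay to give up some beams in order to strengthen the others.

\begin{oframed}
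\begin{alg}[Prune and Project]\label{alg:pp}
Given $\bS$ and $\beta\in[\rho,1]$, draw a diagonal matrix $\bT$ with independent Bernoulli entries of mean $\beta$. Compute a compact SVD $\bT\bF\bS=\bU_1\mathbf\Sigma\bV_1^\He$ and set $\bA_0=\bU_1\bV_1^\He$. Choose a partial isometry $\bA_1$ with initial space $\ker\bA_0$ and range $\ker\bA_0^\He$. Return the unitary matrix $\bA=\bA_0\pm\bA_1$, with an independent fair sign.
\end{alg}
\end{oframed}

The output is a projection of $\bT\bF\bS$ onto the unitary group. The random sign only simplifies the analysis.

\subsection{Analysis of Prune and Project}

\begin{lem}[Achievability]\label{lem:ach}
In both models, the output of Algorithm~\ref{alg:pp} satisfies
\[
\liminf B^{-2}\,\E\,\hat g(\bA)\ge\beta\,x(\beta)^4q_0 .
\]
\end{lem}

Appendix~\ref{app:ach} gives the proof.

\section{Optimality of the DFT}\label{sec:opt}

The three theorems of this section are proved in Appendix~\ref{app:opt}.

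\subsection{Global Optimality}

Our main result solves the grid model at every failure rate.

\begin{theorem}[Grid Model]\label{thm:grid}
In the grid model, $\gamma_B\to\Gamma(\eta)$ in probability. In particular, the DFT is asymptotically optimal among all unitary transforms if and only if $\eta\le1/9$. If $\beta$ attains the maximum in \eqref{eq:Gamma}, then the output of Algorithm~\ref{alg:pp} satisfies $\hat g(\bA)/\hat g(\bF)\to\Gamma(\eta)$ in probability.
\end{theorem}

For example, $\beta=\rho=1/2$ gives $x(\beta)=2/\pi$, so $\Gamma(1/2)\ge128/\pi^4>1.31$. By Lemma~\ref{lem:mean}, the gain always lies between $0.519/\rho$ and $1/\rho$, so it is unbounded as $\eta\to1$.

\begin{theorem}[Continuous Model]\label{thm:cont}
In the continuous model, for every $\epsilon>0$, with high probability
\[
\Gamma(\eta)-\epsilon\le\gamma_B\le1.031\,\Gamma(\eta).
\]
If $\eta\le1/25$, then $\gamma_B\to1$ in probability. There is a threshold $\eta_c\in[1/25,1/9]$ such that this convergence holds for every $\eta<\eta_c$ and fails for every $\eta>\eta_c$.
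\end{theorem}

\begin{rem}
The measured array in \cite{TS26} has failure rate $1/8$, and the reported improvement in $\ell^4$-norm is up to a factor of four. At this rate, our results bound the gain by $1.031\cdot8/7<1.18$. That array is small and planar, and its directions need not be uniform, so the theorems do not apply to it. They do suggest that the missing antennas alone do not explain the improvement.
\end{rem}

\subsection{Local Optimality}

The MSP algorithm replaces $\bA$ by a unitary polar factor of the gradient $2\E_\Omega[\psi(\bA\vy)\vy^\He]$. Starting it at the DFT does not reveal the transition at $1/9$, and neither does any other local test.

\begin{theorem}[Local Optimality]\label{thm:local}
In both models and for every failure pattern, an MSP step from $\bF$ leaves the columns of all working antennas unchanged. In the grid model, with high probability, $\bF$ is a local maximum of $\hat g$ on the unitary group if $\eta<1/3$, and is not one if $\eta>1/3$.
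\end{theorem}

Thus, for $1/9<\eta<1/3$, the DFT is a local maximum that loses a constant factor against the global one.

\section{Conclusions}\label{sec:concl}

The asymptotic optimality of the DFT survives the failure of a positive fraction of the antennas. On the DFT grid, this fraction is exactly $1/9$, and beyond it random pruning followed by one projection is asymptotically optimal. The exact threshold for continuous directions remains open. So does the question of whether a transform with a fast algorithm can attain $\Gamma(\eta)$ for $\eta>1/9$.

\appendices

\section{Proofs of Section~\ref{sec:spec}}

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

The vectors $\bF\vp(2\pi k/B)/\sqrt B$ form the standard basis, so $J(\bM)=\|\bM\|_4^4$ in the grid model. In the continuous model, we average a trigonometric polynomial of degree less than $2B$, for which $2B$ equispaced points are exact. Hence
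\[
J(\bM)=\tfrac12\big(\|\bM\|_4^4+\|\bM\bC\|_4^4\big),\qquad \bC=\bF\,\mathrm{diag}(e^{j\pi a/B})\,\bF^\He .
\]
The matrix $\bC$ is unitary and $|C_{i,l}|^{-1}=B|\sin(\pi(l-i+\frac12)/B)|$, so $\|\bC\|_\rc=O(\log B)$. We cover the grid model by taking $\bC=\bI$.

Every entry of $\bP-\rho\bI$ and of $(\bP-\rho\bI)\bC$ has the form $B^{-1}\sum_a(s_a-\rho)z_a$ with $|z_a|=1$, and so has fourth moment at most $3/B^2$. Thus $\E J(\bP-\rho\bI)\le3$. Since $J^{1/4}$ is a norm, $J(\bP)/B\to\rho^4q_0$ in probability.

Define $\bH(\bM)=\frac12(\psi(\bM)+\psi(\bM\bC)\bC^\He)$. The derivative of $J$ at $\bM$ in the direction $\bX$ is $4\Re\tr(\bH(\bM)^\He\bX)$. If $\|\bM\|_\op\le1$, then \eqref{eq:psi} gives $\|\bH(\bM)\|_\op\le1$ and $\|\bH(\bM)\|_\rc=O(\log B)$. Moving $s_a$ from zero to one moves $\bU\bP$ through contractions in the direction $\bU\vf_a\vf_a^\He$, which has nuclear norm one. This changes $J(\bU\bP)$, and hence $J^\star$, by at most four. The Efron--Stein inequality gives $\mathrm{Var}(J^\star)\le4B$.

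Now let $\bU$ be optimal and $\bH=\bH(\bU\bP)$. H\"older's inequality gives \eqref{eq:holder}, and
\[
J^\star=\tr(\bH^\He\bU\bP)\le\|\bH\bP\|_*=\tr\sqrt{\bP\bG\bP}.
\]
Let $\vh_i$ be the rows of $\bH$ and $\Sigma=\sum_i\|\vh_i\|^{4/3}$. Apply \eqref{eq:holder} to the matrix with rows $\vh_i/\|\vh_i\|^{2/3}$, leaving zero rows unchanged. This gives $\Sigma\le(J^\star)^{3/4}(\kappa_B\Sigma)^{1/4}$, that is, $\Sigma\le\kappa_B^{1/3}J^\star$. Finally, $\tr\bG^{2/3}=\tr(\bH\bH^\He)^{2/3}\le\Sigma$ by concavity of $t^{2/3}$. \qed

\subsection{Supporting Lemma for Theorem~\ref{thm:unif}}

For a function $Z$ on $\{0,1\}^B$, let $\partial_aZ=Z|_{s_a=1}-Z|_{s_a=0}$.

\begin{lem}\label{lem:interp}
Let $\mathcal Z$ be a finite family of complex functions with $|\partial_aZ|\le L$. Let $\vs'$ be an independent copy of $\vs$, and put $w=\E\max_{Z\in\mathcal Z}|\sum_a(s'_a-\rho)\partial_aZ(\vs)|$. Then
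\[
\E\max_{Z\in\mathcal Z}|Z(\vs)-\E Z|\le L+w\log B .
\]
\end{lem}

\begin{proof}
Let $\mathcal I$ contain each index independently with probability $t$. Let $\vs^t$ agree with $\vs'$ on $\mathcal I$ and with $\vs$ elsewhere. The function $\Phi_Z(t)=\E[Z(\vs^t)\mid\vs]$ is the multilinear extension of $Z$ at $(1-t)\vs+t\rho\mathbf 1$. Thus $\Phi_Z(0)=Z(\vs)$, $\Phi_Z(1)=\E Z$, and
\[
-\Phi_Z'(t)=\sum_a(s_a-\rho)\,\E[\partial_aZ(\vs^t)\mid\vs]
=\frac1t\,\E\Big[\sum_{a\in\mathcal I}(s_a-\rho)\,\partial_aZ(\vs^t)\Bigm|\vs\Big].
\]
The last step holds because, given $\vs$, the variable $\partial_aZ(\vs^t)$ is independent of the event $a\in\mathcal I$. Given $\mathcal I$, the pair $(\vs^t,\vs_{\mathcal I})$ has the law of $(\vs,\vs'_{\mathcal I})$. By Jensen's inequality, adding the centered terms with $a\notin\mathcal I$ can only increase the expected maximum. Therefore $\E\max_Z|\Phi'_Z(t)|\le\min\{LB,w/t\}$. Integrate the first bound over $[0,1/B]$ and the second over $[1/B,1]$.
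\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

A \emph{partial permutation} is a zero-one matrix with at most one nonzero entry in each row and column. The convex hull of these matrices is the set of nonnegative matrices with $\|\cdot\|_\rc\le1$ \cite{Mirsky}. Splitting real and imaginary parts by sign, we get:
\begin{itemize}
\item[($*$)] Every $\bX$ is a linear combination of partial permutations whose coefficients have total modulus at most $4\|\bX\|_\rc$.
\end{itemize}
A \emph{word of order $k$} is a product $\bW=\bY_0\bP\bY_1\cdots\bP\bY_k$ with partial permutations $\bY_l$, viewed as a function of $\vs$. Define
\[
e_k=\max_{\bR\in\{\bI,\bF\}}\frac1B\,\E\max_{\text{order }k}\big|\tr(\bW\bR)-\E\tr(\bW\bR)\big|,
\qquad
\delta_k(\vs)=\frac1B\max_{\text{order}\,\le k}\|\bW\bF\|_4^4 .
\]
We show by induction that
\begin{equation}\label{eq:ek}
e_k\le C_kB^{-c_k}\quad\text{for some }c_k>0 .
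\end{equation}
Here and below, $C_k$ is a constant independent of $B$ that may change between occurrences. Clearly $e_0=0$. Steps 1 and 2 bound $\delta_k$ in terms of $e_0,\dots,e_k$, and Steps 3 and 4 bound $e_k$ in terms of $\delta_{k-1}$.

\emph{Step 1: The mean of a word is sparse.} We have $\bP=\sum_u\hat s(u)\bZ^u$, where $\hat s$ denotes the Fourier coefficients of $\vs$ on $\mathbb Z_B$, normalized by $1/B$. Hence
\[
\|\E\bW\|_\rc\le\sum_{u_1,\dots,u_k}\big|\E[\hat s(u_1)\cdots\hat s(u_k)]\big| .
\]
The right-hand side is the sum of the moduli of the Fourier coefficients of $(a_1,\dots,a_k)\mapsto\E[s_{a_1}\cdots s_{a_k}]$ on $\mathbb Z_B^k$. By the moment-cumulant formula, this function is a linear combination, over partitions of $\{1,\dots,k\}$, of the indicators that $a$ is constant on each block. The coefficients do not depend on $B$. Each indicator is that of a subgroup, so its Fourier coefficients are nonnegative and sum to one. Thus $\|\E\bW\|_\rc\le C_k$, and consequently $|\E\tr(\bW\bF)|\le C_k\sqrt B$.

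\emph{Step 2: Words keep the DFT columns spread out.} We have $\|\bW\bF\|_4^4=\tr(\psi(\bW\bF)^\He\bW\bF)$. By \eqref{eq:psi} and ($*$), this is at most $4\max_\bY|\tr(\bY\bW\bF)|$, with the maximum over partial permutations. Since $\bY\bW$ is a word of the same order, Step 1 yields
\begin{equation}\label{eq:delta}
\E\delta_k\le C_k\big(B^{-1/2}+e_0+\dots+e_k\big).
\end{equation}

\emph{Step 3: The gradient of a word.} Let $k\ge1$ and $Z=\tr(\bW\bR)$. Flipping $s_a$ adds $(1-2s_a)\vf_a\vf_a^\He$ to each of the $k$ factors $\bP$. Expand the trace. In each new term, the rank-one factors cut the cyclic product $\bW\bR$ into \emph{arcs} $\bV$, each running between two occurrences of $\bP$, possibly the same one. Up to sign, the term is the product of the scalars
\[
b_{a,\bV}=\vf_a^\He\bV\vf_a,\qquad|b_{a,\bV}|\le1 .
\]
There are $k^2$ arcs. Each contains at most $k-1$ factors $\bP$, and contains each of the factors $\bR,\bY_0,\dots,\bY_k$ at most once. It follows that $\partial_aZ(\vs)=\Psi_{s_a}((b_{a,\bV})_\bV)$ for two polynomials $\Psi_0,\Psi_1$ that depend only on $k$. These are bounded by $C_k$ and $C_k$-Lipschitz on the unit polydisc.

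\emph{Step 4: The gradients have a small net.} Fix $\vs$ and the word, and let $\theta\in(0,1]$. Keep each nonzero entry of each $\bY_l$ independently with probability $\theta$, and call the result $\bY'_l$. Let $\tilde b_{a,\bV}$ be obtained from $b_{a,\bV}$ by replacing every $\bY_l$ by $\bY'_l/\theta$.

Make these replacements one at a time. One replacement changes the scalar by
\[
\theta^{-n}\,\vu^\He(\bY'_l/\theta-\bY_l)\vv,
\]
where $n\le k$, and $\vu,\vv$ have length at most one and are independent of $\bY'_l$. At most one of these two vectors involves $\bR$. The other equals $\bW'\vf_a$ for a word $\bW'$ of order at most $k-1$ that does not depend on $a$. Here we use that the identity, the matrices $\bY'_l$, and adjoints of partial permutations are all partial permutations. Conditionally on $\vu$ and $\vv$, the change has mean zero and variance at most
\[
\theta^{-2k-1}\sum_{(i,i'):[\bY_l]_{i,i'}=1}|u_i|^2|v_{i'}|^2\le\theta^{-2k-1}\|\bW'\vf_a\|_\infty^2 .
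\]
By H\"older's inequality, $\sum_a\|\bW'\vf_a\|_\infty\le B\delta_{k-1}^{1/4}$. So the expectation of $\sum_{a,\bV}|\tilde b_{a,\bV}-b_{a,\bV}|$ over the sampling is at most $C_k\theta^{-k-1}B\delta_{k-1}^{1/4}$. By Markov's inequality, some outcome has at most three times this error and keeps at most $3(k+1)\theta B$ entries in total.

For this outcome, project each $\tilde b_{a,\bV}$ onto the unit disc, which does not increase the error, and apply $\Psi_{s_a}$. The resulting vector has entries bounded by $C_k$, and its $\ell^1$-distance from $(\partial_aZ(\vs))_a$ is at most $C_k\theta^{-k-1}B\delta_{k-1}^{1/4}$. Given $\vs$ and $\bR$, it is determined by the kept entries. As the word varies, at most $\exp(C_k\theta B\log B)$ such vectors therefore occur.

Hoeffding's maximal inequality, applied to $\vs'$ with $\vs$ fixed, now bounds the quantity $w$ of Lemma~\ref{lem:interp}. That lemma gives
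\[
e_k\le C_k\Big(B^{-1}+\big(\sqrt{\theta\log B}+\theta^{-k-1}(\E\delta_{k-1})^{1/4}\big)\log B\Big).
\]
By \eqref{eq:delta} and the induction hypothesis, $\E\delta_{k-1}\le C_kB^{-c}$ for some $c>0$. The choice $\theta=B^{-c/(8k+8)}$ proves \eqref{eq:ek}.

\emph{Step 5: Continuous functions.} Since $\tr(\bP\bG\bP)^k=\tr(\bP\bG)^k$, property ($*$) bounds the quantity in the theorem for $\phi(t)=t^k$ by $(4K\log^2B)^ke_k$, which tends to zero. All spectra lie in $[0,1]$, so uniform approximation of $\phi$ by polynomials finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

\emph{Step 1: A determinant inequality.} Let $\bK$ be positive definite and $\bD$ positive diagonal. The matrix $\bS\bK+(\bI-\bS)\bD$ has independent rows, so its determinant has mean $\det(\rho\bK+\eta\bD)$. After reordering it is block triangular, with the same determinant as $\bS\bK\bS+(\bI-\bS)\bD$. Jensen's inequality gives
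\begin{equation}\label{eq:det}
\E\log\det\big(\bS\bK\bS+(\bI-\bS)\bD\big)\le\log\det(\rho\bK+\eta\bD).
\end{equation}
Let $\bG$ have eigenvalues $d_i^2$ with $d_i\ge0$. For $z>0$ and $r\in(0,1)$, take $\bK=\bI+\bF^\He\bG\bF/z$ and $\bD=\frac{\rho(1-r)}{\eta r}\bI$. Then \eqref{eq:det} reads
\begin{equation}\label{eq:ann}
\frac1B\E\log\det\Big(\bI+\frac{\bP\bG\bP}z\Big)\le\frac1B\sum_i\log\Big(1+\frac{rd_i^2}z\Big)+D(r),
\qquad D(r)=\rho\log\frac\rho r+\eta\log\frac\eta{1-r}.
\end{equation}
We will pass from logarithms to square roots by
\begin{equation}\label{eq:sqrt}
\sqrt\lambda=\frac1\pi\int_0^\infty\log\Big(1+\frac\lambda{t^2}\Big)\td t=\frac2\pi\int_0^\infty\frac\lambda{\lambda+t^2}\td t .
\end{equation}

\emph{Step 2: Choice of $r$.} Fix $\beta\in[\rho,1]$ and let $\bT$ be as in Algorithm~\ref{alg:pp}. By \cite[Prop.~2.6 and Thm.~3.1]{Farrell}, the empirical eigenvalue distribution of $\bP\bT\bP$ converges almost surely to a probability measure $\mu$ on $[0,1]$ for which $m(z)=\int\frac\lambda{\lambda+z}\td\mu(\lambda)$ satisfies
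\begin{equation}\label{eq:wachter}
z\,m(1-m)=(\rho-m)(\beta-m),\qquad z>0 .
\end{equation}
For $\beta=1$, this is immediate with $m=\rho/(1+z)$. By \eqref{eq:wachter}, $m$ decreases from $\rho$ to zero on $(0,\infty)$. Set
\[
r=\frac{\rho-m}{1-m},\qquad\zeta=\frac\beta m-1,\qquad\text{so that }z=r\zeta .
\]
We claim that
\begin{equation}\label{eq:shannon}
\int\log(1+\lambda/z)\td\mu(\lambda)=\beta\log(1+r/z)+D(r).
\end{equation}
Both sides vanish as $z\to\infty$. The partial derivative of the right-hand side in $r$ is $\frac\beta{z+r}-\frac{\rho-r}{r(1-r)}=\frac mr-\frac mr=0$. Its partial derivative in $z$ is $-m/z$, which is also the derivative of the left-hand side. This proves \eqref{eq:shannon}.

Define $h(d)=\frac1\pi\int_0^\infty\log(1+d^2/\zeta(t^2))\td t$. With $u=\sqrt\zeta$, the relation $z=r\zeta$ becomes $t=uR(u)$ for the function $R$ below. Integration by parts gives
\begin{equation}\label{eq:h}
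h(d)=\frac2\pi\int_0^\infty R(u)\frac{d^2}{u^2+d^2}\td u,\qquad R(u)=\sqrt{\frac{(\rho u^2+\rho-\beta)_+}{u^2+1-\beta}} .
\end{equation}
Substituting $u=\tan\theta$, we find $h(1)=\frac2\pi\int_0^{\pi/2}R(\tan\theta)\td\theta$ and $h'(1)=x(\beta)$. On the other hand, the definition of $h$ gives $h'(1)=\frac2{\pi\beta}\int_0^\infty m(t^2)\td t$. By \eqref{eq:sqrt},
\begin{equation}\label{eq:nuc}
\int\sqrt\lambda\td\mu(\lambda)=\beta x(\beta).
\end{equation}
Eliminate $D(r)$ from \eqref{eq:ann} using \eqref{eq:shannon}, set $z=t^2$, and integrate. The result is
\begin{equation}\label{eq:sep}
\frac1B\mathcal N(\bG)\le\frac1B\sum_ih(d_i)-\beta h(1)+\beta x(\beta).
\end{equation}

\emph{Step 3: Choice of $\beta$.} We find $\beta\in[\rho,1]$ such that
\begin{equation}\label{eq:cert}
h(d)\le h(1)+\tfrac34x(\beta)\big(d^{4/3}-1\big)\ \text{ for all }d\ge0,
\qquad(1-\beta)\big(h(1)-\tfrac34x(\beta)\big)=0 .
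\end{equation}
For $\beta=1$, we have $\zeta=(z+\eta)/\rho$ and hence $h(d)=\sqrt{\eta+\rho d^2}-\sqrt\eta$. With $v=d^{2/3}$,
\[
\Big(1+\tfrac34\rho(v^2-1)\Big)^2-(\eta+\rho v^3)=\rho(v-1)^2\Big(\tfrac9{16}\rho(v+1)^2-v-\tfrac12\Big).
\]
If $\eta\le1/9$, the last factor is at least $v^2/2$, and so $\beta=1$ satisfies \eqref{eq:cert}.

Now let $\eta>1/9$. The ratio $h'(1)/h(1)$ is continuous in $\beta$, and it equals $1+\sqrt\eta>4/3$ at $\beta=1$. In general, it is twice the mean of $\sin^2\theta$ under the weight $R(\tan\theta)$ on $[0,\pi/2]$. At $\beta=\rho$, this weight is $\sin\theta$ times the strictly decreasing function $\sqrt{\rho/(1-\rho\cos^2\theta)}$. The weight $\sin\theta$ alone gives the mean $2/3$, so the ratio is less than $4/3$ at $\beta=\rho$. Hence some $\beta\in(\rho,1)$ has $h(1)=\frac34x(\beta)$.

For this $\beta$, the function $f(t)=\log h(e^t)-4t/3$ is stationary at zero. Because $\rho\le\beta\le1$, both $\log(\rho e^{2y}-(\beta-\rho))$ and $-\log(e^{2y}+1-\beta)$ are concave in $y$ on their domains. Thus $R(e^y)$ is log-concave, and the integrand in
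\[
h(e^t)=\frac2\pi\int_{\mathbb R}\frac{R(e^y)\,e^y}{1+e^{2(y-t)}}\td y
\]
is jointly log-concave in $(y,t)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $f$ is concave and maximal at zero. This proves \eqref{eq:cert}. Moreover, $f$ is real analytic, and it is nonconstant because $h(d)\le d$. The inequality in \eqref{eq:cert} is therefore strict for $d\notin\{0,1\}$.

\emph{Step 4: Conclusion.} The asserted bound on $\mathcal N$ is homogeneous in $\bG$, so we may assume $\frac1B\sum_id_i^{4/3}=\beta$. Then \eqref{eq:sep} and \eqref{eq:cert} give
\[
\mathcal N(\bG)/B\le\beta x(\beta)=\big(\beta x(\beta)^4\big)^{1/4}\beta^{3/4}.
\]
This is the asserted bound with $\Gamma$ replaced by $\Gamma_0=\beta x(\beta)^4/\rho^4\le\Gamma$. Apply it to $\bG=\bT$ drawn with any parameter $\beta'\in[\rho,1]$, average over $\bT$, and let $B\to\infty$. By \eqref{eq:nuc}, $\beta'x(\beta')\le\rho\,\Gamma_0^{1/4}\beta'^{3/4}$. Hence $\Gamma_0=\Gamma$.

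If $\eta\le1/9$, then $\beta=1$ and $\Gamma=1$. If $\eta>1/9$, take $\bG=\beta^{3/2}\bI$. Strictness in \eqref{eq:cert} gives $\rho\beta^{3/4}<\beta x(\beta)$, that is, $\Gamma>1$.

Finally, $x(\rho)\ge\frac4\pi\sqrt\rho\int_0^{\pi/2}\sin^3\theta\td\theta=\frac8{3\pi}\sqrt\rho$, which gives the lower bound on $\rho\Gamma$. By \eqref{eq:wachter}, $\mu$ has mean $\beta\rho$ and gives mass $\rho$ to $(0,1]$. The Cauchy--Schwarz inequality in \eqref{eq:nuc} yields $(\beta x(\beta))^2\le\beta\rho^2$, so $\Gamma\le1/\beta\le1/\rho$. \qed

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}

The matrix $\bA_0\bF^\He$ is the partial isometry in the polar decomposition of $\bT\bP$. Conjugation by $\bZ$ shifts the diagonal of $\bT$ and fixes $\bP$. Conjugation by $\bLam$ fixes $\bT$ and shifts $\vs$ cyclically. Both operations preserve the law of $\bT\bP$. Hence $\E[\bA_0\bF^\He]$ commutes with $\bZ$ and $\bLam$, and so equals $c\bI$ for a scalar $c$. Since $\bA_0=\bT\bA_0\bS$, equation \eqref{eq:nuc} gives
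\[
c=\frac1B\E\tr\big(\bA_0(\bT\bF\bS)^\He\big)=\frac1B\E\|\bT\bP\|_*\to\beta x(\beta).
\]
Put $\bM=\bA\bS\bF^\He$. The random sign removes the contribution of $\bA_1$, so $\E[\bT\bM]=c\bI$. Conditionally on $T_{i,i}=1$, row $i$ of $\bM$ therefore has mean $c/\beta$ times row $i$ of $\bI$. Jensen's inequality, applied to each row, yields $\E J(\bM)\ge\beta(c/\beta)^4J(\bI)$. Since $\hat g(\bA)=BJ(\bM)$, the lemma follows. \qed

\section{Proofs of Section~\ref{sec:opt}}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:grid}}

In either model, \eqref{eq:lin}, \eqref{eq:reduce}, Lemma~\ref{lem:mean}, and Young's inequality give
\[
J^\star\le(\rho^4B\Gamma\kappa_B)^{1/4}(J^\star)^{3/4}+\varepsilon_BB\le\tfrac14\rho^4B\Gamma\kappa_B+\tfrac34J^\star+\varepsilon_BB .
\]
Together with Lemma~\ref{lem:ach}, this shows that
\begin{equation}\label{eq:sandwich}
\rho^4\Gamma q_0-o(1)\le\E J^\star/B\le\rho^4\Gamma\kappa_B+o(1).
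\end{equation}
By Lemma~\ref{lem:lin},
\begin{equation}\label{eq:conc}
\gamma_B-\frac{\E J^\star}{\rho^4q_0B}\to0\quad\text{in probability}.
\end{equation}
In the grid model, $q_0=\kappa_B=1$, so $\gamma_B\to\Gamma$. Lemma~\ref{lem:mean} identifies the threshold. For a maximizing $\beta$, the nonnegative variable $J^\star/B-\hat g(\bA)/B^2$ has mean $o(1)$ by Lemma~\ref{lem:ach}, and hence tends to zero in probability. \qed

\subsection{Supporting Lemma for Theorem~\ref{thm:cont}}

Let $\xi_a=(a-\frac{B-1}2)/B$ and $w_a=\frac34-\xi_a^2$. Then $w_a\ge\frac12$ and $\sum_aw_a=\frac23B+O(1)$.

\begin{lem}\label{lem:row}
For a unit vector $\vv\in\mathbb C^B$, define $\alpha\in[-\frac14,\frac18]$ by $\sum_aw_a|v_a|^2=\frac23(1+\alpha)$. In the continuous model, uniformly in $\vv$,
\[
q(\vv):=\frac1B\E_\Omega\Big|\sum_av_ae^{ja\Omega}\Big|^4\le\min\Big\{\frac23(1+2\alpha-\alpha^2),\ \frac79\Big\}+O(1/B).
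\]
\end{lem}

\begin{proof}
Extend $\vv$ by zero, so that $Bq(\vv)=\sum_k|\sum_av_{a+k}v_a^*|^2$. Replacing $v_a$ by $\sqrt{(|v_a|^2+|v_{B-1-a}|^2)/2}$ preserves the norm and $\alpha$. By the Cauchy--Schwarz inequality, it does not decrease the modulus of any inner sum. We may thus assume that $\vv$ is nonnegative and symmetric. By symmetry in $k$ and $l$,
\[
Bq(\vv)=\sum_{a,k,l}\Big(1+\frac{|k|-|l|}B\Big)v_av_{a+k}v_{a+l}v_{a+k+l},
\]
where all four indices lie in $\{0,\dots,B-1\}$. The weights are nonnegative. Bound each product by $\frac12(v_a^2v_{a+k}^2+v_{a+l}^2v_{a+k+l}^2)$. The two halves have equal sums, so
\[
q(\vv)\le\sum_{a,b}v_a^2v_b^2\cdot\frac1B\sum_{l=-\min(a,b)}^{B-1-\max(a,b)}\Big(1+\frac{|a-b|-|l|}B\Big).
\]
With $\delta=|\xi_a-\xi_b|$, the coefficient of $v_a^2v_b^2$ is $\frac34+\frac\delta2-\delta^2-\frac12(\xi_a^2+\xi_b^2)+O(1/B)$.

Let $X,X'$ be independent and equal to $\xi_a$ with probability $v_a^2$. They have mean zero and variance $u^2/12$, where $0\le u\le\sqrt3$ and $\alpha=(1-u^2)/8$. If $\varphi$ is their quantile function, then $\E|X-X'|=2\int_0^1(2t-1)\varphi(t)\td t\le u/3$ by the Cauchy--Schwarz inequality. Up to $O(1/B)$, we obtain
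\[
q(\vv)\le\frac34+\frac u6-\frac{u^2}4=\frac23(1+2\alpha)-\frac{(1-u)^2}{12}.
\]
The middle expression is at most $7/9$. Since $(1+u)^2\le8$, we also have $(1-u)^2/12\ge\frac23\alpha^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}

The two-sided bound follows from \eqref{eq:sandwich}, \eqref{eq:conc}, and \eqref{eq:grr}, because $\frac32\cdot0.687<1.031$.

Now let $\eta\le1/25$, and put $\bQ=\bF\,\mathrm{diag}(w_a)\,\bF^\He$. Apply \eqref{eq:det} with $\bK=\bI+\bF^\He\bG\bF/t^2$ and $\bD=\bI+\rho^6\mathrm{diag}(w_a^2)/t^2$. Integration by \eqref{eq:sqrt} gives, for every positive semidefinite $\bG$,
\[
\mathcal N(\bG)\le\tr\sqrt{\rho\bG+\eta\rho^6\bQ^2}-\eta\rho^3\tr\bQ .
\]
For $\bG=\bH^\He\bH$, the first term is the nuclear norm of the matrix that stacks $\sqrt\rho\,\bH$ on $\sqrt\eta\rho^3\bQ$. Its polar decomposition provides square matrices $\bX,\bY$ with $\rho\bX^\He\bX+\bY^\He\bY=\bI$ and
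\[
\mathcal N(\bH^\He\bH)\le\rho\,\Re\tr(\bH^\He\bX)+\rho^3\big(\sqrt\eta\,\Re\tr(\bQ\bY)-\eta\tr\bQ\big).
\]
By \eqref{eq:holder} and Young's inequality, the first summand is at most $\frac34J^\star+\frac14\rho^4J(\bX)$. Expanding $\|(\bY-\sqrt\eta\bI)\bQ^{1/2}\|_\Fro^2$ and using $w_a\ge\frac12$, we get
\[
2\sqrt\eta\,\Re\tr(\bQ\bY)-2\eta\tr\bQ\le\rho\tr\bQ-\rho\tr(\bX\bQ\bX^\He)-\tfrac12\|\bY-\sqrt\eta\bI\|_\Fro^2 .
\]
The function $\chi(\nu)=(\sqrt{1-\rho\nu}-\sqrt\eta)^2$ is convex on $[0,1/\rho]$. Let $\nu_i$ be the squared length of row $i$ of $\bX$. Since $\Re\tr\bY\le\|\bY\|_*$,
\[
\|\bY-\sqrt\eta\bI\|_\Fro^2\ge\tr\chi(\bX^\He\bX)=\tr\chi(\bX\bX^\He)\ge\sum_i\chi(\nu_i).
\]
Inserting these bounds into \eqref{eq:reduce} yields
\begin{equation}\label{eq:rows}
\frac{J^\star}{\rho^4}\le2\tr\bQ+\Big(J(\bX)-2\tr(\bX\bQ\bX^\He)-\sum_i\frac{\chi(\nu_i)}\rho\Big)+\frac{4\varepsilon_BB}{\rho^4}.
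\end{equation}

We show that each row contributes at most $-\frac23+O(1/B)$ to the parenthesis. Write $\nu=\nu_i$, $n=1-\nu$, and $\vartheta=\eta/\rho\le1/24$, so that $-\vartheta\le n\le1$. From $(a+b)^2\le\frac65a^2+6b^2$,
\[
\frac{\chi(\nu)}\rho=\frac{n^2}{(\sqrt{\vartheta+n}+\sqrt\vartheta)^2}\ge\frac23\cdot\frac{5n^2}{1+4n}.
\]
Write row $i$ of $\bX\bF$ as $\sqrt\nu$ times a unit vector, and apply Lemma~\ref{lem:row} to that vector. Up to $O(1/B)$, the contribution of the row is at most
\[
\frac23\Big(-1+\tau-\frac{5n^2}{1+4n}\Big),\qquad\tau=n^2-2n\nu\alpha-\nu^2\alpha^2=2n^2-(n+\nu\alpha)^2 .
\]
If $n\le1/4$, then $\tau\le2n^2\le5n^2/(1+4n)$. If $1/4\le n\le1$, then $\alpha\ge-1/4$ gives $\tau\le n(1+n)/2$. This is at most $5n^2/(1+4n)$ because $(4n-1)(n-1)\le0$. The bound on each row follows.

Thus \eqref{eq:rows} gives $\E J^\star\le\frac23\rho^4B+o(B)$. Since $\gamma_B\ge1$, equation \eqref{eq:conc} shows that $\gamma_B\to1$ in probability.

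Finally, $\rho^{-4}\E J^\star$ is nondecreasing in $\eta$. To see this, keep an optimal transform for $\bS$ fixed, and let each working antenna survive independently with probability $\theta$. By Jensen's inequality, the expected objective is at least $\theta^4J^\star$. By \eqref{eq:conc}, the set of $\eta$ for which $\gamma_B\to1$ is therefore an interval. It contains $(0,1/25]$, and it excludes every $\eta>1/9$ because $\Gamma(\eta)>1$ there. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

At $\bA=\bF$, entry $(i,a)$ of the gradient is
\[
2\sum_{b,c,d}s_as_bs_cs_d\,F_{i,b}F_{i,c}F_{i,d}^*\,\E e^{j(b+c-d-a)\Omega}=\frac2B F_{i,a}\,s_an_a .
\]
Here $n_a$ counts the triples of working antennas with $b+c-d=a$, where equality is modulo $B$ in the grid model. If $s_a=1$, then $n_a\ge1$. So the gradient is $\bF\bD$ for a nonnegative diagonal $\bD$ that is positive on the working antennas. Every unitary polar factor agrees with $\bF$ on those columns.

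Consider now the grid model. The bounded differences inequality and a union bound show that, with high probability,
\begin{equation}\label{eq:event}
P_{i,i}=\rho+o(1),\qquad\max_{i\ne l}|P_{i,l}|\le B^{-2/5},\qquad\max_k\frac1B\sum_a(1-s_a)s_{a+k}\le\rho\eta+o(1),
\end{equation}
with indices modulo $B$. We work on this event.

Write $\bU\bP=\bP+\bDel$. Then $\bDel=\bDel\bP$ and
\begin{equation}\label{eq:constraint}
\bP\bDel+\bDel^\He\bP=-\bDel^\He\bDel .
\end{equation}
The Hermitian circulant matrix $\psi(\bP)$ commutes with $\bP$, and $\|\psi(\bP)-\rho^3\bI\|_\op=o(1)$ by \eqref{eq:event}. By \eqref{eq:constraint}, the linear term of $\|\bP+\bDel\|_4^4$ is $4\Re\tr(\psi(\bP)\bDel)=-2\tr(\psi(\bP)\bDel^\He\bDel)$. The off-diagonal quadratic terms sum to at most $6B^{-4/5}\|\bDel\|_\Fro^2$. For $\|\bDel\|_\Fro\le1$, it follows that
\begin{equation}\label{eq:taylor}
J(\bP+\bDel)-J(\bP)=-(2\rho^3+o(1))\|\bDel\|_\Fro^2+\rho^2\sum_i\big(6(\Re\Delta_{i,i})^2+2(\Im\Delta_{i,i})^2\big)+O(\|\bDel\|_\Fro^3).
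\end{equation}

Let $\eta<1/3$ and let $\bU$ be near $\bI$. Multiplying its rows by phases near one does not change $J$, so we may assume that every $\Delta_{i,i}$ is real. Put $\bX=(\bI-\bP)\bDel\bP$. By \eqref{eq:constraint}, $\Delta_{i,i}=\Re X_{i,i}-\frac12[\bDel^\He\bDel]_{i,i}$. Parseval's identity gives
\[
\sum_i|X_{i,i}|^2=\frac1B\sum_k|\tr(\bX\bLam^k)|^2 .
\]
These traces are the sums along the $B$ cyclic diagonals of $\bF^\He\bX\bF=(\bI-\bS)\bF^\He\bDel\bF\bS$. By \eqref{eq:event}, each such diagonal has at most $(\rho\eta+o(1))B$ nonzero entries. The Cauchy--Schwarz inequality yields $\sum_i|X_{i,i}|^2\le(\rho\eta+o(1))\|\bDel\|_\Fro^2$. Hence \eqref{eq:taylor} is at most
\[
-\big(2\rho^3(1-3\eta)+o(1)\big)\|\bDel\|_\Fro^2+O(\|\bDel\|_\Fro^3),
\]
which is nonpositive for large $B$ and small $\bDel$.

Let $\eta>1/3$. Take $\bX=(\bI-\bP)\mathbf e\mathbf e^\He\bP$, where $\mathbf e$ is the standard basis vector of index zero, and $\bU=\exp(t(\bX-\bX^\He))$. Then $\bDel=t\bX+O(t^2)$ and $X_{0,0}=\|\bX\|_\Fro^2=\rho\eta+o(1)$. So \eqref{eq:taylor} is at least $(2\rho^4\eta(3\eta-1)+o(1))t^2+O(|t|^3)$, which is positive for large $B$ and small $t\ne0$. \qed

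\end{document}
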